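# Limits of Dynamic Programming for the Relaxed Connected Dominating Set Problem on Planar Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sou and Lu model the protection of a power network against stealth attacks as the relaxed connected dominating set (RCDS) problem. They solve it on planar graphs of branchwidth $k$ by a dynamic program with cost $O(k^2432^k|E|)$. This paper bounds how far that approach can be improved, without any complexity assumption. We consider pure dynamic programs, which process node costs by minimization and addition only. For all large $k$, we construct a planar graph with $O(k^2)$ nodes and branchwidth at most $k$ on which every pure dynamic program needs more than $10.6^k$ additions. Given a sphere-cut decomposition of width $k$, $O(24^k|E|)$ operations suffice. Randomized counting achieves base $8$ for polynomially bounded integer costs, so pure dynamic programming is exponentially suboptimal even on planar graphs. For ordinary domination, the same construction shows that the known base $3^{3/2}$ is optimal among pure dynamic programs. Finally, branch-and-bound on the flow formulation of Sou and Lu, with arbitrary disjunctions on its integer variables, needs exponential size at branchwidth two.

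## I. Introduction

The state estimator of a power network can be misled by coordinated changes to its measurements. Dán and Sandberg [2] asked for a cheapest set of buses whose protection excludes all such attacks. Sou and Lu [1] showed that, under full measurement, the admissible sets are the relaxed connected dominating sets (RCDS) of the network. In graph theory these are known as weakly connected dominating sets [3]. Reference [1] gives two exact methods. One is a mixed integer linear program. The other is a dynamic program on a sphere-cut decomposition, with cost $O(k^2432^k|E|)$ for a planar graph of branchwidth $k$. Algorithms of this kind have been refined from [4] through the recent work [5], and it is natural to ask where the refinements must stop.

A standard model for this question is the $(\min,+)$ circuit, or pure dynamic program [6], [7]. Korhonen [8] proved that maximum weight independent set needs $2^{\Omega(w)}$ gates on planar graphs of treewidth $w$. Kluk and Nederlof [9], the work closest to this paper, proved an $\Omega(2^k)$ bound for that problem and a $2^{\Omega(k\log\log k)}$ bound for the traveling salesperson problem, on general graphs of pathwidth $k$. The latter bound comes from the nondeterministic communication complexity of connectivity, which has since been determined in [10]. It relies on crossing connections, so it does not apply to planar networks. To our knowledge, it was not known whether pure dynamic programs for a planar connectivity problem can match the base attained by the algebraic Cut&Count method [11], [12].

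The main result of this paper (Proposition 7) is that, with node costs as inputs, no pure dynamic program for the planar RCDS problem has a base below
$$(2+2\sqrt2)^{3/2}=10.609\ldots$$
The program need not follow any decomposition of the graph. The constant has three sources.

- Each node of a separator may be protected or not, which contributes a factor $2$.
- Its connection pattern contributes a factor $1+\sqrt2$. This exceeds the factor $2$ given by the rank of the connectivity matrix over $GF(2)$, and it is why the bound exceeds the base $8$ of Cut&Count.
- Some addition must account for three separators at once, which gives the exponent $3/2$.

We complement this with a pure dynamic program of base $24$. The optimal base is not determined here. For ordinary domination the construction is tight: the base $3^{3/2}$ of [13], used for power networks in [14], cannot be lowered by a pure dynamic program. We also address the limits of the integer program, which [1] leaves for future study.

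Several tools are borrowed. Exchanging parts of derivations goes back to [6], and reading a derivation as a tree decomposition appears in [15]. Removing crossings by gadgets at small cost in width is the theme of [16]. That a fooling set can be larger than the rank is known from [17]. The new ingredients are the planar fooling set of Section III and the networks of Section IV, which force a circuit to pay for it.

**Outline:** Section II defines the problem and the computation model. Section III constructs the connection patterns, and Section IV builds the networks. Section V proves the lower bounds for dynamic programming. Section VI compares them with upper bounds. Section VII treats integer programming. The appendices contain one gadget and the two algorithms.

## II. Problem formulation and computation model

Let $G=(V,E)$ be a connected simple graph with at least two edges. For $D\subseteq V$, an edge is ***active*** if it has an end in $D$. The set $D$ is an ***RCDS*** if the active edges form a connected spanning subgraph [1, Propositions 1 and 2]. Every RCDS is dominating, and every superset of an RCDS is an RCDS. Given costs $c_v\ge0$, the RCDS problem is to minimize $\sum_{v\in D}c_v$. We write $N[v]$ for the closed neighborhood of $v$ and $\mathbf 1_D$ for the indicator vector of $D$.

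A ***branch decomposition*** is a tree whose internal nodes have degree three and whose leaves are the edges of $G$. Each tree edge splits $E$ in two, and its ***middle set*** consists of the nodes incident to both parts. The width is the largest size of a middle set, and the branchwidth is the smallest possible width. A decomposition of a plane graph is ***sphere-cut*** if each split is made by a simple closed curve that meets $G$ exactly in the middle set.

A ***pure dynamic program*** for $G$ is a circuit with two-input $\min$ and $+$ gates that outputs the optimal cost. Its inputs are the costs $c_v$ and the constants $0$ and $\infty$. The circuit may depend on $G$ in any way. Our lower bounds require it to be correct only for $c\in\{0,1,|V|+1\}^V$.

*Remark 1:* The recursion of [1] is stated for unit costs, and it subtracts the nodes that two subproblems share. If each node is instead charged once, when it leaves the middle sets, the recursion becomes a pure dynamic program for arbitrary costs. Its consistency and compatibility tests do not involve the costs, so they are free in this model. Variable costs are necessary for a circuit lower bound, since the unit-cost optimum of a fixed graph is a constant. $\square$

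Each gate ***produces*** a set of nonnegative integer vectors indexed by $V$. The input $c_v$ produces $\mathbf 1_{\{v\}}$, the input $0$ produces the zero vector, and $\infty$ produces nothing. A $\min$ gate produces the vectors produced by either of its inputs. A $+$ gate produces all sums of one vector from each input. The circuit outputs the minimum of $c^Tu$ over the vectors $u$ produced at its output gate. The following facts are standard [7].

**Proposition 1:** In a pure dynamic program for $G$, (a) the support of every vector produced at the output is an RCDS, and (b) $\mathbf 1_R$ is produced at the output for every inclusion-minimal RCDS $R$.

*Proof:* For (a), put cost $0$ on the support and $1$ elsewhere. The output is $0$, so the support contains an RCDS.

For (b), put cost $1$ on $R$ and $|V|+1$ elsewhere. The optimum is $|R|$, so some produced vector $u$ has $c^Tu=|R|$. Its support lies in $R$. By (a) and minimality the support equals $R$, and hence $u=\mathbf 1_R$. ∎

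A produced vector $u$ has a ***derivation***. Starting at the output, follow one input of each $\min$ gate and both inputs of each $+$ gate, and then suppress the $\min$ gates. The result is a binary tree whose leaves add up to $u$. Each internal node is a copy of a $+$ gate. It splits $u$ as $u_1+u_2+u_3$, where the terms come from its left subtree, its right subtree and the remaining leaves.

Suppose that derivations of $u$ and $u'$ are split at copies of the same gate. Exchanging subtrees shows that
$$u-u_j+u'_j\quad\text{and}\quad u'-u'_j+u_j\qquad (j=1,2,3)\tag{1}$$
are also produced at the output.

## III. Connection patterns across a middle set

Fix $m\ge1$. A ***pattern*** $\varphi$ is a word $s\in\{A,B\}^m$ together with a label, *left* or *right*, on each occurrence of $BA$ in $s$. These occurrences are disjoint. The pattern gives each node $i\in\{1,\dots,m\}$ one outgoing arc, of color $s_i$:

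- if $s_is_{i+1}=BA$ is labeled left, the arcs are $i+1\to i$ and $i\to0$;
- if it is labeled right, the arcs are $i\to i+1$ and $i+1\to0$;
- every other node $i$ has the arc $i\to 0$.

The arcs form a spanning tree on $\{0,\dots,m\}$. An arc $i+1\to i$ between nonzero nodes always has color $A$, and an arc $i\to i+1$ always has color $B$.

Let $\Phi_m$ be the set of patterns. We have $|\Phi_1|=2$ and $|\Phi_2|=5$. Patterns are counted by the transfer matrix $\left(\begin{smallmatrix}1&1\\2&1\end{smallmatrix}\right)$, so $|\Phi_m|=2|\Phi_{m-1}|+|\Phi_{m-2}|$. By induction,
$$|\Phi_m|\ge(1+\sqrt2)^{m-1}.\tag{2}$$

Let $M(\varphi,\varphi')$ be the graph on $\{0,\dots,m\}$ formed by the $A$-arcs of $\varphi$ and the $B$-arcs of $\varphi'$. Paths and connectedness ignore directions. The graph $M(\varphi,\varphi)$ is connected. The next result says that the patterns form a fooling set.

**Proposition 2:** If $\varphi\ne\varphi'$, then $M(\varphi,\varphi')$ or $M(\varphi',\varphi)$ is disconnected.

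*Proof:* Write $M=M(\varphi,\varphi')$ and $M'=M(\varphi',\varphi)$, and let $s,s'$ be the two words.

Suppose first that $s=s'$. By symmetry, some occurrence $s_is_{i+1}=BA$ is labeled left in $\varphi$ and right in $\varphi'$. Then $M$ has exactly $m$ arcs, two of which join $i$ and $i+1$. It cannot connect $m+1$ nodes.

Now let $s\ne s'$, and suppose that $M$ and $M'$ are both connected. If $s_i=s'_i$, node $i$ has one outgoing arc in each graph. If $s_i\neq s'_i$, it has two in one graph and none in the other. In this second case, call $i$ *stranded* if the graph where it has none contains no path from $i$ to $0$ within $\{0,\dots,i\}$.

The first position $i$ where the words differ is stranded. Indeed, the ends of such a path have no outgoing arcs, and each interior node has only one. This leaves one arc of the path without a tail.

Let $i$ be the largest stranded node. By symmetry assume $s_i=B$ and $s'_i=A$, so that $i$ has no outgoing arc in $M$. Take a simple path from $i$ to $0$ in $M$. Its nonzero nodes form a monotone sequence of consecutive integers. Since $i$ is stranded, the path begins with $i,i+1$, and it uses the arc $i+1\to i$. This is an $A$-arc, so it belongs to $\varphi$. Thus $s_{i+1}=A$, and the occurrence $s_is_{i+1}$ is labeled left in $\varphi$.

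The path continues to $0$ or to $i+2$. It cannot use an arc $i+2\to i+1$, since that arc would belong to $\varphi$ and would require $s_{i+1}=B$. Hence $i+1$ has a second outgoing arc in $M$, and $s'_{i+1}=B$.

It follows that $i+1$ has no outgoing arc in $M'$. The only arc of $M'$ that could join it to $\{0,\dots,i\}$ is $i\to i+1$. That would be a $B$-arc of $\varphi$, but in $\varphi$ node $i$ points to $0$. Therefore $i+1$ is stranded, contrary to the choice of $i$. ∎

## IV. A family of planar networks

The network $G_{m,n}$ will consist of $3n$ wires. Each wire carries a ***letter*** $(b,\varphi)$ from
$$\Sigma=\{0,1\}^m\times\Phi_m .$$

### A. Wires, cells and links

Place three rectangles, called sectors, around a central disc, each with one end facing the disc. In each sector draw $2n$ curves running lengthwise. Every two curves cross exactly once, and the crossings occur at distinct distances along the sector. Inside the disc, join the half of each sector's curves nearest to a neighboring sector to the facing half of that neighbor's curves, without new crossings.

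This gives $3n$ curves, called ***wires***, each passing through two sectors. Any two wires share a sector, so they cross. Each crossing is a ***cell***. A piece of a wire between consecutive cells is a ***link***. Orient the wires arbitrarily, so that every link has a tail cell and a head cell.

A ***state*** of a cell assigns a letter to each of its two wires. Each cell will be replaced by a core, which records a state, and by one port for each incident link.

### B. Cores

An ***exact system*** is a set of equations $x_1+\dots+x_r=1$, with $r\ge2$, in $0/1$ variables. Its incidence graph joins each equation to its variables. The following gadget is constructed in Appendix A.

**Proposition 3:** Let $S$ be a finite set with $|S|\ge2$. Let $f_1,\dots,f_p:S\to\{0,1\}$ be functions, none identically $1$. There is an exact system with the following properties.

1. Its solutions correspond bijectively to the elements of $S$.
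2. For each $s\in S$, some variable (the ***marker*** of $s$) equals $1$ exactly in the solution for $s$.
3. Distinct variables $x_1,\dots,x_p$ (the ***terminals***) equal $f_1(s),\dots,f_p(s)$ in the solution for $s$.
4. Its incidence graph is connected and has a plane drawing in a disc, with the terminals on the boundary in the given order.

Apply this with $S=\Sigma^2$ and with the terminals required by the ports below. Then, for each equation node and each two cyclically consecutive neighbors of it, add a ***helper*** node adjacent to those two variables. The helper can be drawn alongside the two edges, so planarity is preserved. The resulting graph is the ***core***. Its variables and helpers induce a connected subgraph in which every edge has a helper as an end.

Some nodes are declared ***fixed***, and will belong to all the sets that we construct. Others are declared ***void***, and will belong to none. Helpers are fixed and equation nodes are void.

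### C. Ports

Each link has ***contact*** nodes $v_0,\dots,v_m$, which are shared by its two ports. The node $v_0$ is fixed. All other nodes of a port are private to that port, and each use of a terminal below refers to a separate terminal of its core.

Suppose the state of the cell gives the letter $(b,\varphi)$ to the wire of the link. The port *requests* the $A$-arcs of $\varphi$ if the cell is the tail of the link, and the $B$-arcs if it is the head. It has four kinds of parts.

1. An edge joins $v_0$ to a terminal of constant value $0$.
2. For $1\le i\le m$, a void node $z_i$ is adjacent to $v_i$ and to a terminal of value $1-b_i$.
3. For $1\le i\le m$, a ***root switch*** is a path $v_i,h,t,x$. Here $h$ is fixed, $t$ is void, and $x$ is a terminal. The value of $x$ is $1$ exactly when the arc $i\to0$ is requested.
4. For $1\le i<m$, a ***pair switch*** consists of two paths and one more edge:
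$$v_i,\,h,\,t,\,y,\,t',\,h',\,v_{i+1};\qquad y,\,\bar y,\,z,\,x;\qquad \{\bar y,w\}.$$
Here $h,h'$ are fixed, $t,t',z$ are void, and $w$ is a terminal of constant value $0$. The terminal $x$ has value $1$ exactly when an arc between $i$ and $i+1$ is requested.

A switch is *closed* if its terminal $x$ has value $1$, and *open* otherwise. No terminal is identically $1$, so Proposition 3 applies.

A port can be drawn in a strip, with the contacts on one side and the terminals on the other. Draw part 1 first. Then, for $i=1,\dots,m$, draw $z_i$, the $i$th root switch and (for $i<m$) the $i$th pair switch, in this order. The two ports of a link are mirror images. Hence the resulting graph $G_{m,n}$ is planar.

Let $C_m$ be the largest possible number of nodes in a core together with its ports. This number depends only on $m$.

**Proposition 4:** $G_{m,n}$ is connected, has at most $6n^2C_m$ nodes, and has branchwidth at most $\max\{C_m,\,2n(m+1)\}$.

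*Proof:* There are $3\binom{2n}{2}$ cells. Each is connected, and any two are joined by a sequence of links.

Every edge belongs to exactly one cell. Choose any rooted binary tree on the edges of each cell. Its middle sets have at most $C_m$ nodes. In each sector, combine these trees one at a time, in the order of the cells from the outer end toward the disc. Finally, join the three sectors at one tree node.

An initial sequence of cells in a sector meets only $2n$ wires. On each of them it occupies a segment starting at an end of the wire. So at most $2n$ links leave it, and its middle set has at most $2n(m+1)$ nodes. ∎

### D. Protection sets of the network

A ***configuration*** $\tau$ assigns a state to every cell. It is ***consistent*** if the two cells of each link give the same vector $b$ to its wire. They may give different patterns. For a consistent $\tau$, let $D(\tau)$ consist of:

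- the fixed nodes, and the core variables of value $1$;
- the contacts $v_i$ with $b_i=1$;
- the node $y$ of each closed pair switch, and the node $\bar y$ of each open one.

**Proposition 5:** $D(\tau)$ is an RCDS if and only if $M(\varphi,\varphi')$ is connected for every link, where $\varphi$ and $\varphi'$ are the patterns given to its wire by its tail and its head.

*Proof:* We describe the active edges. The helpers connect the variables of each core. Each equation node is attached to its variable of value $1$. The nodes $v_0$ connect adjacent cores. Thus all cores and all nodes $v_0$ lie in one component, which we call the backbone.

Each $z_i$ has exactly one active edge, so it creates no connection between other nodes.

In a root switch, $h$ and $t$ are attached to $v_i$. The last edge is active exactly when the switch is closed. In that case the switch connects $v_i$ to the backbone.

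In a closed pair switch, the path from $v_i$ to $v_{i+1}$ is active. The node $\bar y$ is attached only to $y$, and $z$ only to $x$. So this switch connects $v_i$ with $v_{i+1}$, and creates no connection between them and the backbone.

In an open pair switch, the edges $\{t,y\}$ and $\{y,t'\}$ are inactive. The nodes $h,t$ are attached to $v_i$, and $h',t'$ to $v_{i+1}$. The nodes $y,\bar y,z$ are attached to the backbone through $w$.

Therefore every node is connected to a contact or to the backbone. The connections among the contacts of a link are those of $M(\varphi,\varphi')$, with node $0$ representing the backbone. Different links meet only through the backbone, and the claim follows. ∎

The ***guards*** are the equation nodes, the nodes $z_i$, and the nodes $y$ and $z$ of the pair switches. By construction, $D(\tau)$ contains exactly one node of $N[q]$ for every guard $q$. A converse holds.

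**Proposition 6:** Let $u$ be a nonnegative integer vector that vanishes on the void nodes and sums to $1$ on $N[q]$ for every guard $q$. Then there is a consistent $\tau$ such that $u$ agrees with $\mathbf 1_{D(\tau)}$ on all nodes that are not fixed. In particular, the support of $u$ lies in $D(\tau)$.

*Proof:* The equation nodes force $u$ to be a $0/1$ solution of each exact system. This defines $\tau$. The two guards $z_i$ at a contact force $u(v_i)$ to equal the bit $b_i$ of both cells, so $\tau$ is consistent. In a pair switch, the guards give $u(\bar y)+u(x)=1$ and $u(y)+u(\bar y)=1$. All remaining nodes are fixed or void. ∎

## V. Lower bounds for dynamic programming

**Proposition 7 (main result):** Every pure dynamic program for the RCDS problem on $G_{m,n}$ has at least $|\Sigma|^{3n}$ addition gates.

Consequently, fix $1<\gamma<(2+2\sqrt2)^{3/2}$. For all sufficiently large $k$, there is a connected planar graph with $O_\gamma(k^2)$ nodes and branchwidth at most $k$ on which every pure dynamic program for the RCDS problem has at least $\gamma^k$ addition gates.

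*Proof:* Let $\sigma\in\Sigma^{3n}$ assign a letter to every wire. It defines a consistent configuration, also denoted $\sigma$. By Proposition 5, $D(\sigma)$ is an RCDS. Choose an inclusion-minimal RCDS $R_\sigma\subseteq D(\sigma)$.

Since $R_\sigma$ is dominating, it contains the unique node of $D(\sigma)\cap N[q]$ for every guard $q$. In particular, it contains the marker of $\sigma(g)$ for each cell $g$, and no other marker of that cell. By Proposition 1(b), $\mathbf 1_{R_\sigma}$ has a derivation. Fix one. Each node of $R_\sigma$ occurs at exactly one of its leaves.

*Assigning a gate to $\sigma$.* For a wire $W$, let $T_W$ be the smallest subtree of the derivation that contains the markers in $R_\sigma$ of all cells on $W$. Any two wires share a cell, so these subtrees intersect pairwise. By the Helly property of subtrees, they have a common node.

This node is not a leaf of the derivation, because a leaf lies in $T_W$ for at most two of the $3n$ wires. It is therefore a copy of a $+$ gate, which we assign to $\sigma$. It splits $\mathbf 1_{R_\sigma}$ into three parts $u_1,u_2,u_3$. Since it lies in every $T_W$, no wire has all its markers in one part.

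*Distinct assignments receive distinct gates.* Suppose that $\sigma\ne\sigma'$ receive the same gate, with parts $u_j$ and $u'_j$. Let $W$ be a wire on which they have different letters $(b,\varphi)$ and $(b',\varphi')$. There are consecutive cells $g,g'$ on $W$ and an index $j$ such that part $u_j$ contains the marker of $\sigma(g)$ but not that of $\sigma(g')$. By (1), the circuit produces
$$a=\mathbf 1_{R_\sigma}-u_j+u'_j,\qquad a'=\mathbf 1_{R_{\sigma'}}-u'_j+u_j .$$

Their sum is $\mathbf 1_{R_\sigma}+\mathbf 1_{R_{\sigma'}}$. Hence both vanish on void nodes, and $a+a'$ sums to $2$ on $N[q]$ for each guard $q$. By Proposition 1(a) both supports are dominating, so each of $a,a'$ sums to exactly $1$ there. Proposition 6 gives consistent configurations $\tau,\tau'$ whose sets $D(\tau),D(\tau')$ contain these supports. Both sets are therefore RCDSs.

Compare the markers in $a+a'$. At each cell, $\tau$ and $\tau'$ take the states of $\sigma$ and $\sigma'$ in some order. On $W$ these two states differ, so the markers of $\sigma$ on $W$ do not occur in $R_{\sigma'}$. Thus $a$ omits the marker of $\sigma(g)$ and contains that of $\sigma(g')$. It follows that
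$$\tau(g)=\sigma'(g),\quad \tau(g')=\sigma(g'),\quad \tau'(g)=\sigma(g),\quad \tau'(g')=\sigma'(g').\tag{3}$$

Consider the link of $W$ between $g$ and $g'$. Consistency gives $b=b'$, so $\varphi\ne\varphi'$. By (3) and Proposition 5, both $M(\varphi,\varphi')$ and $M(\varphi',\varphi)$ are connected. This contradicts Proposition 2, and proves the first claim.

*Choosing the parameters.* Put $\lambda=2+2\sqrt2$. By (2), $|\Sigma|\ge\lambda^{m-1}$. Fix $m$ with $\lambda^{3(m-1)/(2m+2)}>\gamma$, and put $n=\lfloor k/(2m+2)\rfloor$. For large $k$, Proposition 4 gives branchwidth at most $k$ and $O_\gamma(k^2)$ nodes. Also
$$|\Sigma|^{3n}\ \ge\ \lambda^{3(m-1)\left(k/(2m+2)-1\right)}\ \ge\ \gamma^k .$$
∎

The same argument settles the ordinary dominating set problem, which models the placement of phasor measurement units in [14]. Pure dynamic programs are defined for it in the same way. The algorithm of [13], with each node charged once, is such a program of size $O(3^{3k/2}|E|)$.

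**Proposition 8:** Fix $1<\gamma<3^{3/2}$. For all sufficiently large $k$, there is a planar graph with $O_\gamma(k^2)$ nodes and branchwidth at most $k$ on which every pure dynamic program for minimum cost domination has at least $\gamma^k$ addition gates.

*Proof:* Use letters $\alpha\in\{\text{in},\text{tail},\text{head}\}^m$ and contacts $v_1,\dots,v_m$. Put $b_i=1$ exactly when $\alpha_i=\text{in}$. In each port keep only the nodes $z_i$ and their edges. In addition, join $v_i$ to a terminal that has value $1$ exactly when $\alpha_i$ names the end of the link at which this port lies. Declare the contacts to be guards as well.

For an assignment $\sigma$ of letters to wires, $D(\sigma)$ meets the closed neighborhood of each guard exactly once. The helpers dominate all other nodes, so $D(\sigma)$ is dominating.

For a vector as in Proposition 6, the guards $z_i$ force the two cells of a link to agree on the positions marked "in". The guards $v_i$ force them to agree on the other positions. So the two cells give the same letter to the link.

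Proposition 1 holds for dominating sets with the same proof. The proof of Proposition 7 therefore again reaches (3), which is now impossible. There are at least $3^{3mn}$ addition gates. As in Proposition 4, the branchwidth is at most $2mn$ once $n$ is large. Choose $m$ and $n$ as before, with $3$ in place of $\lambda$. ∎

## VI. Upper bounds and comparison

Two upper bounds locate Proposition 7. Both adapt known methods. The first uses the correspondence between planar spanning trees and matchings due to Temperley (see [18]). The second is a direct application of Cut&Count [11], [12].

**Proposition 9:** Let $G$ be given with a branch decomposition of width $k$.

(a) If $G$ is plane and the decomposition is sphere-cut, the RCDS problem has a pure dynamic program of size $O(24^k|E|)$.

(b) For any $G$ and costs in $\{0,\dots,L\}$, a randomized algorithm finds the optimal cost with probability at least $1/2$ in time $8^k(|V|+L)^{O(1)}$.

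*Proof:* See Appendices B and C. ∎

The resulting bases for planar graphs are as follows.

| Problem and method | Lower bound | Upper bound |
|---|---|---|
| RCDS, pure dynamic programming | $10.609\ldots$ | $24$ (previously $432$ in [1]) |
| RCDS, randomized, polynomially bounded integer costs | none claimed | $8$ |
| Domination, pure dynamic programming | $3^{3/2}$ | $3^{3/2}$ [13] |

*Remark 2:* Proposition 7 uses costs of at most $|V|+1$, and the proof of Proposition 4 supplies a decomposition. On these instances the algorithm in (b) is exponentially faster than every pure dynamic program. It does not use fast matrix multiplication. $\square$

## VII. Lower bound for the integer programming formulation

The integer program of [1] minimizes $\sum_vx_v$ over binary $x$. It requires a continuous flow that delivers one unit from a source to every other node, with capacity $(|V|-1)(x_i+x_j)$ on edge $\{i,j\}$.

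We allow branching on any disjunction $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$ with integer $\pi$ and $\pi_0$. A branch-and-bound tree *proves optimality* if, at every leaf, the linear relaxation is infeasible or has value greater than the optimum minus one. The counting argument below follows Dadush and Tiwari [19].

**Proposition 10:** For each $n\ge3$, there is a planar graph with $4n+2$ nodes and branchwidth two on which every such tree proving optimality has at least $2^n/(4n+3)$ leaves.

*Proof:* Join two nodes $p,q$ by $n$ paths $p,a_i,z_i,z'_i,b_i,q$. This graph is series-parallel and has branchwidth two.

We first show that every RCDS $D$ has at least $n+3$ nodes. Each path has an interior node in $D$, since $z_i$ is dominated. Some path is entirely active, and it has two. This proves the claim when $p,q\in D$.

Otherwise assume $p\notin D$, by symmetry. If a path has only one interior node in $D$, that node must be $z_i$, in order to dominate $a_i$ and $z'_i$. But then $\{a_i,z_i,z_i'\}$ is cut off. Hence $|D|\ge2n\ge n+3$.

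Let $K$ be the set of $x\in[0,1]^V$ satisfying
$$\sum_{\{i,j\}\text{ crossing the cut}}(x_i+x_j)\ge1\quad\text{for every cut of }G.\tag{4}$$
Every $x\in K$ is feasible for the relaxation of [1]. Indeed, by max-flow min-cut, one unit can be sent to each node separately with capacities $x_i+x_j$, and these flows can be added.

Consider the $2^n$ sets consisting of $p$, $q$ and one of $z_i,z_i'$ for each $i$. Each has size $n+2$, and its active edges form exactly two components. So each violates exactly one inequality (4), and different sets violate different inequalities.

At a leaf, no point of $K$ satisfies both the branching constraints and $\sum_v x_v\le n+2$. By Helly's theorem in dimension $4n+2$, this remains true when only some $4n+3$ of the inequalities (4) are kept. Each of our sets that reaches the leaf violates one of the kept inequalities. Hence at most $4n+3$ sets reach any one leaf. Every set reaches some leaf, and the bound follows. ∎

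Dynamic programming solves these instances in linear time. This gives a worst-case justification for the contrast in scalability drawn in [1]. The proposition does not cover reformulation or additional cutting planes.

## VIII. Conclusion

For pure dynamic programming with node costs, the base $432$ of the sphere-cut algorithm for the RCDS problem can be lowered to $24$, but not below $(2+2\sqrt2)^{3/2}$. Reaching the base of Cut&Count therefore requires operations beyond minimization and addition, even on planar networks. For ordinary domination the corresponding base is exactly $3^{3/2}$. The gap that remains for the RCDS problem comes from connectivity. Closing it appears to require a better understanding of the nondeterministic communication complexity of connectivity for noncrossing partitions.

## Appendix

### A. Proof of Proposition 3

Start with markers $\mu_s$, terminals $x_i$, and the equations
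$$\sum_{s\in S}\mu_s=1,\qquad x_i+\sum_{s:\,f_i(s)=0}\mu_s=1\quad(1\le i\le p).$$
Properties 1–3 hold. The incidence graph is connected because no $f_i$ is identically $1$. Draw it in a disc, with the terminals on the boundary in order and with finitely many crossings, each between two edges. We remove the crossings as in planar exact cover reductions [20].

Suppose that the edge from a variable $\xi_0$ to an equation has $r\ge1$ crossings. Replace $\xi_0$ in that equation by a new variable $\xi_{2r}$, and add the equations $\xi_{j-1}+\xi_j=1$ for $1\le j\le2r$. These force $\xi_{2r}=\xi_0$. Draw the new path along the old edge, with its even-numbered equations at the crossings.

Each crossing is now the common position of two equations $\xi+\xi'=1$ and $\eta+\eta'=1$. Their variables appear around it in the order $\xi,\eta,\xi',\eta'$. Replace the two equations by
$$\rho_1+\rho_2+\rho_3+\rho_4=1,$$
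$$\xi+\rho_1+\rho_2=1,\quad \eta+\rho_2+\rho_3=1,\quad \xi'+\rho_3+\rho_4=1,\quad \eta'+\rho_4+\rho_1=1 .$$
The four choices of the nonzero $\rho_j$ give the four solutions of the two old equations, once each.

To draw the gadget, put the first equation at the center of an eight-cycle that alternates between the $\rho_j$ and the other four equations. The edges to $\xi,\eta,\xi',\eta'$ leave this cycle in the required order. The replacements preserve connectedness and extend each solution uniquely. ∎

### B. Proof of Proposition 9(a)

Fix a node $r$ and a face $f_0$ incident to it. Call the other nodes and faces *objects*. By Euler's formula there are $|E|$ objects. A *pairing* for $D$ is a bijection that maps each edge to an incident object, and maps only active edges to nodes. We claim that $D$ is an RCDS if and only if it has a pairing.

If $D$ is an RCDS, take a spanning tree of active edges. The remaining edges form a spanning tree of the dual graph. Direct the two trees toward $r$ and $f_0$, and map each edge to its tail. This is a pairing.

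Conversely, a pairing maps $|V|-1$ active edges to nodes. Suppose these edges contain a cycle. The edges of the cycle are mapped onto its nodes, so it avoids $r$. Consider the side of the cycle that contains neither $r$ nor $f_0$. By Euler's formula, the number of nodes and faces strictly inside is one more than the number of edges strictly inside. Only those edges can be mapped to these objects, which is a contradiction. So the $|V|-1$ edges form a spanning tree, and the claim holds.

Root the decomposition. The *boundary* of a tree edge consists of the nodes and faces incident to both of its edge sets. It has at most $k$ nodes. It also has at most $k$ faces, since the separating curve meets every boundary face and consists of at most $k$ arcs, each within one face.

A table entry specifies which boundary nodes lie in $D$, and which boundary objects are used by the edges below. Its value is the least cost of the nodes of $D$ that are incident only to edges below. The minimum is taken over partial pairings of these edges that use every object incident only to them. Leaf tables have constant size.

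An internal tree node divides $E$ into three sets. For each object on one of the three boundaries, enumerate which incident set uses it. For each boundary node, also enumerate whether it lies in $D$. Each such choice determines one entry in each of the three tables, and these choices cover all ways of combining partial pairings.

A node on two or three boundaries has at most $4$ or $6$ choices, respectively. This is at most a factor $2$ per boundary. A face has at most $2$ or $3$ choices, which is at most a factor $3^{1/3}$ per boundary. So there are at most $2^{3k}3^{k}=24^k$ choices.

For each choice, add the two child entries and the cost of the selected nodes that leave the boundary, and update the parent entry by a minimum. The latter costs can be tabulated with $2^k$ additions. There are $O(|E|)$ tree nodes, which gives the bound. ∎

### C. Proof of Proposition 9(b)

Fix a node $r$. Choose $\rho_v\in\{1,\dots,2|V|\}$ independently and uniformly, and put $w_v=(2|V|^2+1)c_v+\rho_v$. Over $GF(2)$, sum the monomials $X^{\sum_{v\in D}w_v}$ over all pairs $(D,\chi)$. Here $\chi:V\to\{0,1\}$ satisfies $\chi(r)=0$ and takes equal values at the ends of each active edge.

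If the active spanning subgraph has $\kappa$ components, then $D$ is counted $2^{\kappa-1}$ times. So only RCDSs contribute. By the isolation lemma [21], with probability at least $1/2$ a unique minimum cost RCDS has the least total weight. In that case the lowest degree of the polynomial reveals the optimal cost.

Each node has four states, and each constraint involves only one edge or one node. The polynomial can therefore be computed along the decomposition, with tables indexed by the states of the middle sets. At an internal tree node, the union of the three middle sets has at most $3k/2$ nodes, since each of its members lies in at least two of them. Each step thus takes $4^{3k/2}=8^k$ times a polynomial in $|V|+L$. ∎
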